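# The limits of the PSD method for non-cyclic positive definite matrices, and orderings in which SOR exceeds them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioned simultaneous displacement (PSD) method with real parameters for a Hermitian positive definite matrix with $p$ diagonal blocks. No cyclic structure is assumed. We show that the method is never faster than its optimum two-cyclic version for any division of the blocks into a leading and a trailing group. We also show that the classical upper bound for the optimum SSOR condition number is sharp for every such matrix up to a factor $O(\log p)$, and up to an absolute constant for Stieltjes matrices. For elliptic difference equations of order $2m$ on a cube, with Dirichlet conditions and mesh size $h$, no ordering gives the PSD method a rate of convergence above order $h^{2m-1}$. In contrast, we construct multicolour orderings in which point SOR has a rate of order at least $h^m$. This is done for constant stencils of every order, and for uniformly elliptic fourth order problems with bounded coefficients, including conforming elements on quasi-uniform meshes. For the 13-point clamped plate matrix, reordering raises the SOR rate from order $h^3$ to at least $h^2$.

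*AMS classification:* 65F10, 65N22

*Keywords:* Iterative methods; PSD method; SSOR preconditioning; Orderings; Biharmonic equation

## 1. Introduction

Consider the linear system

$$Au=b,\tag{1}$$

where $A\in\mathbb C^{N,N}$ is Hermitian positive definite. The PSD method of Evans and Missirlis [9] solves (1) by Richardson's iteration with the symmetric successive overrelaxation (SSOR) preconditioner. Finding its optimum rate therefore amounts to finding the least condition number that SSOR preconditioning can produce.

For two-cyclic matrices this was done by Louka, Missirlis and Tzaferis [14], following work on SSOR in [3,7]. When the Jacobi eigenvalues are real, the optimum PSD method is no better than the extrapolated Gauss–Seidel method. When they are imaginary, it matches extrapolated SOR. It was conjectured in [14] that the cyclic structure is what prevents PSD from doing better, and that it would do better for 9-point and 13-point stencils and for mixed derivatives.

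Without cyclic structure there is no functional relationship between the eigenvalues. There is a classical upper bound for the condition number, together with a "good" parameter which minimizes that bound [4,11,20]. The lower bounds known to us concern two-cyclic matrices, or model problems in particular orderings [6]. The loss caused by parallel orderings has been observed in experiments [8,10].

For SOR, Young's square root improvement extends to Stieltjes matrices [13,18], and the 9-point Laplacian is analysed in [2]. For the biharmonic equation it is obtained by two-line block methods, which restore the two-cyclic structure [17]. Certain multicolour orderings are known to have the same SOR rate as the natural one [1]. Reordering was used in [16] to remove a logarithmic factor from the general SOR estimate, but that estimate remains of Gauss–Seidel order.

Our purpose is to determine what the PSD method can achieve for an arbitrary positive definite matrix, and to compare it with SOR. We find that the two-cyclic optimum of [14] gives a lower bound for every such matrix. We also find that the classical upper bound has a converse, with a constant loss for Stieltjes matrices and a logarithmic loss in general. For Dirichlet difference problems on a cube, PSD consequently gains at most one power of $h$ over the extrapolated Jacobi method, whatever the ordering. Suitably ordered point SOR gains $m$ powers for constant stencils of order $2m$, and two powers for fourth order problems with variable coefficients. Thus the conjecture of [14] fails in the sense of orders of magnitude, and for the 13-point stencil the advantage lies with SOR.

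The two-cyclic bound is proved in Section 2. Section 3 treats the optimum parameters. Section 4 deals with elliptic problems, first for PSD and then for SOR. The methods are compared in Section 5, and Section 6 contains our conclusions.

## 2. The two-cyclic bound

Partition $A$ into $p\times p$ blocks, $p\ge2$, and write $A=D-C_L-C_U$. Here $D$ is block diagonal and $C_L=C_U^*$ is strictly block lower triangular. Point methods correspond to $p=N$. With $L=D^{-1}C_L$ and $U=D^{-1}C_U$, the PSD iteration matrix is

$$\mathscr D_{\tau,\omega}=I-\tau\mathscr B_\omega,\qquad \mathscr B_\omega=(I-\omega U)^{-1}(I-\omega L)^{-1}D^{-1}A,\qquad \tau,\omega\in\mathbb R .$$

The choice $\tau=\omega(2-\omega)$ gives SSOR. The SOR matrix is $\mathscr L_\omega=I-\omega(D-\omega C_L)^{-1}A$.

We write $S(\cdot)$ for the spectral radius and $R(\cdot)=-\log S(\cdot)$ for the rate of convergence. Vector norms $|\cdot|$ and matrix norms $\|\cdot\|$ are Euclidean. The eigenvalues of $\mathscr B_\omega$ are positive. If $P(\mathscr B_\omega)$ is the ratio of the largest to the smallest, then

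$$\min_\tau S(\mathscr D_{\tau,\omega})=\frac{P(\mathscr B_\omega)-1}{P(\mathscr B_\omega)+1}.\tag{2}$$

Replacing $A$ by $D^{-1/2}AD^{-1/2}$ changes all these matrices by a similarity, so we may take $D=I$ when convenient.

For $1\le k<p$, merge the first $k$ blocks into one and the last $p-k$ into another:

$$A=\begin{bmatrix}A'&C\\ C^*&A''\end{bmatrix},\qquad x=\begin{bmatrix}x'\\x''\end{bmatrix}.$$

This partition is two-cyclic. Let $\mu_k$ be the spectral radius of its block Jacobi matrix. Minimizing first over $x'$ gives

$$\min_{x''\ne0}\frac{x^*Ax}{x''^*A''x''}=\lambda_{\min}\big(I-A''^{-1}C^*A'^{-1}C\big)=1-\mu_k^2 .\tag{3}$$

**Theorem 2.1.** *If $A$ is Hermitian positive definite, then for all real $\tau,\omega$ and all $1\le k<p$,*

$$P(\mathscr B_\omega)\ge\frac1{1-\mu_k^2},\qquad S(\mathscr D_{\tau,\omega})\ge\frac{\mu_k^2}{2-\mu_k^2}.\tag{4}$$

*The first inequality also holds for SSOR with a separate factor $\omega_i\in(0,2)$ for each block, that is, for $M^{-1}A$ with*

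$$M=(X-C_L)(2X-D)^{-1}(X-C_U),\qquad X=\operatorname{diag}(A_{i,i}/\omega_i).$$

**Proof.** Both cases reduce to $M^{-1}A$ with $M=FF^*$, where $F$ is nonsingular and block lower triangular, and

$$F+F^*=aI+bA,\qquad a,b\in\mathbb R\setminus\{0\}.\tag{5}$$

In the first case take $D=I$, $F=I-\omega L$, $a=2-\omega$ and $b=\omega$. The values $\omega=0,2$ follow by continuity. In the second case put $Y=2X-D$, take $F=Y^{-1/2}(X-C_L)Y^{-1/2}$, and replace $A$ by $Y^{-1/2}AY^{-1/2}$. Then $a=b=1$, and $\mu_k$ is unchanged.

With $G=I-aF^{-1}$, relation (5) gives

$$ab\,F^{-1}AF^{-*}=I-GG^*,\qquad ab\,F^{-*}AF^{-1}=I-G^*G .$$

Hence $F^{-1}AF^{-*}$ and $F^{-*}AF^{-1}$ have the same eigenvalues, namely those of $M^{-1}A$. Let $\Lambda$ be the largest.

Let $F''$ be the trailing diagonal block of $F$. The trailing block of $F^{-*}AF^{-1}$ is $F''^{-*}A''F''^{-1}$, so its eigenvalues are at most $\Lambda$. The pair $F'',A''$ also satisfies (5). Therefore the eigenvalues of $F''^{-1}A''F''^{-*}$ are at most $\Lambda$ too. Since $F^*$ is block upper triangular,

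$$x''^*A''x''\le\Lambda|F''^*x''|^2\le\Lambda|F^*x|^2=\Lambda\,x^*Mx .$$

By (3), the least eigenvalue of $M^{-1}A$ is at most $\Lambda(1-\mu_k^2)$. This proves the first inequality, and (2) gives the second. $\square$

For $p=2$, equality holds in (4) at the optimum parameters of [14, Theorem 4.1].

## 3. Optimum parameters

Put $T=\frac12D-C_L$, so that $T+T^*=A$, and define

$$\alpha=\max_{x\neq0}\frac{x^*Dx}{x^*Ax},\qquad \beta=\max_{x\ne0}\frac{x^*TD^{-1}T^*x}{x^*Ax},\qquad \varepsilon_0=\sqrt{\beta/\alpha},\qquad\omega_0=\frac2{1+2\varepsilon_0}.$$

Vectors supported in the first block show that $\alpha\ge1$ and $\beta\ge\frac14$. The classical estimate is $P(\mathscr B_{\omega_0})\le\frac12+\sqrt{\alpha\beta}$; see [4,20]. For a converse we must show that the largest eigenvalue of $\mathscr B_{\omega_0}$ cannot be too small. We shall apply the next lemma both to $T$ and to $T^{-1}$. In it, a subscript $k$ denotes the leading $k\times k$ block section.

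**Lemma 3.1.** *Let $W=cI+W'$, where $c>0$, $W'$ is strictly block lower triangular and $H=W+W^*$ is positive definite. Suppose that*

$$2c+\|W'_k\|\le\theta\|H_k\|,\qquad 1\le k\le p.\tag{6}$$

*Then, for $c\le\eta\le\|W\|$,*

$$\|(\eta I+W)^{-1}H(\eta I+W^*)^{-1}\|\ge\frac1{4\theta\eta}.\tag{7}$$

*Condition (6) always holds with $\theta=1+\frac12\lceil\log_2p\rceil$. It holds with $\theta=1$ if $W'$ is entrywise nonnegative.*

**Proof.** Put $s_k=\|W_k\|$, so that $s_1=c$. Write the last block row of $W_{k+1}$ as $[Z,\ cI]$. Positivity of $H_{k+1}$ gives $\|Z\|^2\le2c\|H_k\|\le4cs_k$. Hence

$$s_{k+1}^2\le s_k^2+4cs_k+c^2\le(s_k+2c)^2 .$$

Take the largest $k$ with $s_k\le\eta$. Then $0\le\eta-s_k\le2c$, and by (6)

$$(\eta+s_k)^2=4\eta s_k+(\eta-s_k)^2\le4\eta(s_k+c)\le4\theta\eta\|H_k\| .$$

The $k$th section of the matrix in (7) is $(\eta I+W_k)^{-1}H_k(\eta I+W_k^*)^{-1}$. Its norm is at least $\|H_k\|/(\eta+s_k)^2$, which proves (7).

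The general value of $\theta$ comes from the usual bisection estimate for triangular truncation, as in [15]. Repeated bisection writes $W'_k$ as a sum of at most $\lceil\log_2p\rceil$ matrices. Each consists of off-diagonal submatrices of $H_k$ lying in disjoint rows and columns. These are also submatrices of $H_k-\frac12\|H_k\|I$, so their norms are at most $\frac12\|H_k\|$. Since $2c\le\|H_k\|$, (6) follows.

If $W'\ge0$, the Perron–Frobenius theorem gives $\|H_k\|=2c+\|W_k'+W_k'^*\|\ge2c+\|W_k'\|$. $\square$

**Theorem 3.1.** *Let $A$ be Hermitian positive definite and $P_{\rm opt}=\inf_{\omega\in\mathbb R}P(\mathscr B_\omega)$. Put $\theta=1$ if $A$ is a Stieltjes matrix, and $\theta=1+\frac12\lceil\log_2p\rceil$ otherwise. Then*

$$\frac{\sqrt{\alpha\beta}}{4\theta}\le P_{\rm opt}\le P(\mathscr B_{\omega_0})\le\sqrt{\alpha\beta}+\frac12 .\tag{8}$$

*Moreover, $P(\mathscr B_{\omega_0})\le2P_{\rm opt}+\frac12$.*

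**Proof.** Take $D=I$. By continuity we may ignore $\omega=0$. With $\varepsilon=1/\omega-\frac12$ we have $I-\omega L=\omega(\varepsilon I+T)$. Hence $P(\mathscr B_\omega)=\max Q_\varepsilon/\min Q_\varepsilon$, where

$$Q_\varepsilon(x)=\frac{|(\varepsilon I+T^*)x|^2}{x^*Ax}=\varepsilon+\frac{\varepsilon^2|x|^2+|T^*x|^2}{x^*Ax}.$$

For $\varepsilon>0$ we have $0\le Q_{-\varepsilon}=Q_\varepsilon-2\varepsilon$. Thus negative values of $\varepsilon$ give no smaller ratio, and we may assume $\varepsilon\ge0$. Then

$$\min Q_\varepsilon\ge2\varepsilon,\qquad\max\{\alpha\varepsilon^2,\beta\}\le\max Q_\varepsilon\le\alpha\varepsilon^2+\varepsilon+\beta .\tag{9}$$

Let $q=\min Q_{\varepsilon_0}$. If $\varepsilon\le\varepsilon_0$, then $\min Q_\varepsilon\le q$ and $\max Q_\varepsilon\ge\beta$. If $\varepsilon\ge\varepsilon_0$, then $\min Q_\varepsilon\le(\varepsilon/\varepsilon_0)^2q$ and $\max Q_\varepsilon\ge(\varepsilon/\varepsilon_0)^2\beta$. Consequently

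$$P_{\rm opt}\ge\frac\beta q,\qquad P(\mathscr B_{\omega_0})\le\frac{2\beta+\varepsilon_0}{q}\le\frac{2\beta}q+\frac12 .$$

Since $q\ge2\varepsilon_0$, both upper bounds follow. It remains to prove $q\le4\theta\varepsilon_0$. We have

$$\frac1q=\|(\varepsilon_0I+T)^{-1}A(\varepsilon_0I+T^*)^{-1}\|,\qquad \|T^{-1}\|^{-1}\le\varepsilon_0\le\|T\|,\tag{10}$$

where the inequalities come from the definitions of $\alpha$ and $\beta$. In the Stieltjes case the scaled matrix $L$ is nonnegative, because the inverse square root of a Stieltjes matrix is nonnegative.

*Case 1: $\varepsilon_0\le\frac12$.* Put $W=T^{-1}$, $c=2$ and $\eta=1/\varepsilon_0$. Then $H=W+W^*=WAW^*$ is positive definite. By (10) and Lemma 3.1,

$$\frac1q=\eta^2\|(\eta I+W)^{-1}H(\eta I+W^*)^{-1}\|\ge\frac\eta{4\theta}.$$

For a Stieltjes matrix $W=2\sum_{j\ge0}(2L)^j$ is nonnegative, so $\theta=1$ is admissible.

*Case 2: $\varepsilon_0>\frac12$.* For general $A$, apply Lemma 3.1 with $W=T$, $c=\frac12$ and $\eta=\varepsilon_0$. For a Stieltjes matrix $\|L\|\le\|L+L^*\|<1$, so $\varepsilon_0\le\frac32$. The first diagonal block of the matrix in (10) then gives $1/q\ge(\varepsilon_0+\frac12)^{-2}\ge1/(4\varepsilon_0)$. $\square$

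**Corollary 3.1.** *For every Hermitian positive definite matrix, $P_{\rm opt}\ge\sqrt\alpha/(8\theta)$. For a family of Stieltjes matrices, $P_{\rm opt}=O(\sqrt\alpha)$ if and only if $\beta$ is bounded.*

**Proof.** Use (8) and $\beta\ge\frac14$. $\square$

Young's sufficient condition $S(LU)\le\frac14$ implies $\beta\le\frac12$, since $TT^*=\frac12A+LL^*-\frac14I$ when $D=I$. For Stieltjes matrices, its weakened form $\beta=O(1)$ is thus also necessary.

**Remark.** The logarithm in (8) cannot be removed. Let $p=N$, $a_{jj}=1$ and $a_{jk}=\mathrm i/(2\pi(j-k))$ for $j\neq k$. By Hilbert's inequality the spectrum of $A$ lies in $[\frac12,\frac32]$, so $P_{\rm opt}\le P(\mathscr B_0)\le3$. For $x=p^{-1/2}(1,\dots,1)^T$ we have $x^*Ax=1$, and

$$\sqrt{\alpha\beta}\ge|x^*Tx|\ge\frac1{2\pi}\sum_{k=1}^{p-1}\frac{1-k/p}{k}\ge\frac{\log p-1}{2\pi}.$$

## 4. Convergence for elliptic problems

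Let $\Omega=\{1,\dots,n\}^d$ and $h=1/(n+1)$. Vectors on $\Omega$ are extended by zero to $\mathbb Z^d$, and $\delta_j$ is the forward difference in direction $e_j$. A real symmetric matrix on $\Omega$ is a *difference matrix of order $2m$* if $a_{zz'}=0$ for $|z-z'|>r$ and

$$c_1E_m(x)\le x^*Ax\le c_2E_m(x),\qquad E_m(x)=\sum_{j=1}^d|\delta_j^mx|^2,\tag{11}$$

where $r,c_1,c_2>0$ do not depend on $n$. It has a *constant stencil* if its off-diagonal entries depend only on $z-z'$.

The 5-point and 9-point Laplacians, and the usual symmetric schemes for uniformly elliptic operators with mixed derivatives, have $m=1$. Let $\Delta$ be the positive definite 5-point matrix, and let the diagonal matrix $\Gamma$ count the neighbours outside $\Omega$. The 13-point matrix of the clamped plate is $\Delta^2+2\Gamma$. It has a constant stencil and $m=2$, because $x^*(\Delta^2+\Gamma)x$ is the squared norm of the Laplacian of $x$ on $\mathbb Z^2$.

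In this section all methods are point methods and $n$ is sufficiently large. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C>0$ depend only on the fixed constants in the hypotheses. They do not depend on $h$, on the ordering or on the parameters.

Fix a real $\varphi\in C_c^\infty((0,1)^d)$ equal to $1$ on $[\frac19,\frac89]^d$, and put $\varphi_h(z)=\varphi(hz)$. By (11), the entries of $A$ are bounded, $D\asymp I$, and

$$\varphi_h^*A\varphi_h\lesssim h^{2m-d},\qquad\alpha\asymp h^{-2m}.\tag{12}$$

The lower bound for $\alpha$ comes from $\varphi_h$. The upper bound comes from $m$ applications of the one-dimensional Friedrichs inequality. Finally, we write $T=\frac12A+\mathrm iV$ with $V$ Hermitian.

### 4.1. The PSD method

**Theorem 4.1.** *If $A$ is a difference matrix of order $2m$, then for every ordering and all real $\tau,\omega$,*

$$P(\mathscr B_\omega)\gtrsim h^{1-2m},\qquad R(\mathscr D_{\tau,\omega})\lesssim h^{2m-1}.$$

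*The first bound also holds for SSOR with a separate factor in $(0,2)$ at each point. For a constant stencil, the natural ordering with optimum parameters attains both orders.*

**Proof.** Let $\Omega_0$ consist of the $\ell^d$ points with $hz\in[\frac14,\frac34]^d$. Cut the ordering so that the trailing part contains $\lfloor\ell^d/2\rfloor$ points of $\Omega_0$. Let $\chi$ be the indicator of the trailing part.

Join each point of $\Omega_0$ with $\chi=1$ to each point with $\chi=0$ by changing the coordinates one after another. A grid edge lies on at most $\ell^{d+1}$ of these paths. Hence $\chi$ changes across at least $c\ell^{d-1}$ edges of $\Omega_0$.

Let $\{z,z+e_j\}$ be such an edge. On the $2m$ points $z,\dots,z+(2m-1)e_j$, the function $\chi\varphi_h=\chi$ is nonconstant and takes only the values $0$ and $1$. A nonconstant polynomial of degree less than $m$ takes these values at no more than $2m-2$ points. So one of the $m$th differences on this segment is a nonzero integer. Each difference is counted for at most $m$ edges, and therefore $E_m(\chi\varphi_h)\gtrsim h^{1-d}$.

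Taking $x=\varphi_h$ in (3) and using (12), we obtain $1-\mu_k^2\lesssim h^{2m-1}$. Theorem 2.1 gives the asserted bounds.

For a constant stencil in the natural ordering, $V$ is the restriction of a convolution with a bounded odd kernel of finite range. Thus

$$|Vx|^2\lesssim E_1(x)\lesssim h^{2-2m}E_m(x).$$

Since $|Ax|^2\lesssim x^*Ax$, it follows that $\beta\lesssim h^{2-2m}$. Now (8) gives $P_{\rm opt}\lesssim h^{1-2m}$. $\square$

In a *$p$-colour ordering* the unknowns are numbered in $p$ consecutive classes, none of which contains two coupled unknowns. A sweep then takes $p$ parallel steps.

**Theorem 4.2.** *For the 5-point matrix and $2\le p\le n/8$, the least value of $P_{\rm opt}$ over all $p$-colour orderings is of exact order $h^{-2}p^{-1/2}$, uniformly in $p$.*

**Proof.** By (12) and Theorem 3.1 with $\theta=1$, we must show that the least $\beta$ is of order $n^2/p$. Here $(T^*x)(z)$ equals $2x(z)$ minus the sum of $x$ over the later neighbours of $z$.

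Direct each edge from its earlier to its later end. At each point, pair as many incoming with outgoing edges as possible. This divides the edges into directed paths, each of length less than $p$. At least $cn^2/p$ paths meet $\Omega_0$, and they start at points with $hz\in[\frac18,\frac78]^2$. Such a starting point has more than two later neighbours, so $|(T^*\varphi_h)(z)|\ge1$. At most four paths start at one point. Since $\varphi_h^*A\varphi_h\lesssim1$, we get $\beta\gtrsim n^2/p$.

Conversely, give $z$ the colour $z_1+z_2 \bmod p$. Outside the set $\Sigma$ of points of colours $0$ and $p-1$, we have $T^*x=-\delta_1x-\delta_2x$. Comparing the value at each point of $\Sigma$ with the next $p$ values in its row gives

$$|T^*x|^2\lesssim E_1(x)+\sum_{z\in\Sigma}|x(z)|^2\lesssim pE_1(x)+\frac{|x|^2}p\lesssim\frac{n^2}pE_1(x).\qquad\square$$

The natural ordering is equivalent to the ordering by the $2n-1$ diagonals, and has $P_{\rm opt}\asymp h^{-1}$. Reducing the number of parallel steps to $\lfloor n/8\rfloor$ already raises the best possible value to order $h^{-3/2}$.

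### 4.2. The SOR method

By Theorem 3.1, PSD is governed by the length of $T^*x$. For SOR it is enough to control the number $x^*Tx$, in which cancellation can occur. Put

$$\gamma=\max_{x\in\mathbb C^N\setminus\{0\}}\frac{|x^*Tx|^2}{(x^*Ax)(x^*Dx)}.$$

By the Cauchy–Schwarz inequality, $\gamma\le\beta$. The spectral estimate below is a form of the classical Rayleigh quotient argument [19,20].

**Lemma 4.1.** *Let $A$ be Hermitian positive definite, $\varepsilon>0$, $\omega=2/(1+2\varepsilon)$ and*

$$\vartheta=\Big(1-\frac{2\varepsilon}{\alpha\varepsilon^2+\varepsilon+\gamma}\Big)^{1/2}.$$

*Then $S(\mathscr L_\omega)\le\vartheta$. If $D=I$, then also*

$$\|\mathscr L_\omega^k\|\le\frac{2(\varepsilon+\|T\|)}{\varepsilon(1-\vartheta)}\Big(\frac{1+\vartheta}2\Big)^k,\qquad k\ge0 .$$

**Proof.** Take $D=I$. For a unit vector $x$, put $t=x^*Tx$ and $a=x^*Ax=2\operatorname{Re}t$. Then

$$|\varepsilon-\bar t|^2=|\varepsilon+t|^2-2\varepsilon a,\qquad|\varepsilon+t|^2\le a(\alpha\varepsilon^2+\varepsilon+\gamma).$$

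Hence $|\varepsilon-\bar t|\le\vartheta|\varepsilon+t|$. Furthermore,

$$(\varepsilon I+T)(\zeta I-\mathscr L_\omega)=\zeta(\varepsilon I+T)-(\varepsilon I-T^*).$$

For $|\zeta|>\vartheta$, the quadratic form of the right side has modulus at least $(|\zeta|-\vartheta)\varepsilon$ on unit vectors. So $\zeta$ is not an eigenvalue, and

$$\|(\zeta I-\mathscr L_\omega)^{-1}\|\le\frac{\varepsilon+\|T\|}{\varepsilon(|\zeta|-\vartheta)}.$$

Cauchy's formula on the circle $|\zeta|=(1+\vartheta)/2$ completes the proof. $\square$

Suppose that $D\asymp I$, $\|T\|\lesssim1$ and $\alpha\lesssim h^{-2m}$. If an ordering satisfies

$$|x^*Vx|\lesssim|x|\,(x^*Ax)^{1/2}\quad\text{for all }x\in\mathbb C^N,\tag{13}$$

then $\gamma\lesssim1$. Lemma 4.1 with $\varepsilon=h^m$ then gives

$$R(\mathscr L_\omega)\gtrsim h^m,\qquad\|\mathscr L_\omega^k\|\le Ch^{-2m}(1-ch^m)^k\qquad\text{for }\ \omega=\frac2{1+2h^m}.\tag{14}$$

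For a difference matrix with $m=1$, every ordering satisfies (13), because $|\operatorname{Im}(\bar x_ix_j)|\le|x_i||x_j-x_i|$. For $m\ge2$ the ordering has to be chosen.

Give the unknowns colours $\kappa(i)\in\{1,\dots,q\}$ so that coupled unknowns have different colours, and choose signs $\sigma_i=\pm1$. The *signed ordering* numbers the unknowns by increasing $\sigma_i\kappa(i)$, with ties broken arbitrarily. It has at most $2q$ colours. If $\kappa(j)<\kappa(i)$, then $j$ precedes $i$ exactly when $\sigma_i=1$. Hence, for real symmetric $A$,

$$x^*Vx=\sum_{j\text{ precedes }i}a_{ij}\operatorname{Im}(\bar x_ix_j)=\sum_i\sigma_i\sum_{j:\,\kappa(j)<\kappa(i)}a_{ij}\operatorname{Im}(\bar x_ix_j).\tag{15}$$

This expression is linear in the signs, and the signs may be chosen freely.

**Theorem 4.3.** *Let $A$ be a difference matrix of order $2m$ with a constant stencil. Let $\kappa$ be a colouring of $\mathbb Z^d$ for this stencil, with a fixed period $\rho$ in $z_1$. Then (14) holds in the signed ordering with $\sigma_z=(-1)^{\lfloor z_1/\rho\rfloor}$.*

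**Proof.** The stencil and the values $\sigma_z\kappa(z)$ define $V$ as a bounded operator on all of $\ell^2(\mathbb Z^d)$. Let $Y$ be translation by $\rho e_1$. It changes the sign of $\sigma_z\kappa(z)$, and so reverses the order of every coupled pair. Thus $YV=-VY$.

Let $\Pi$ be the spectral projection of the unitary operator $Y$ for the open right half of the unit circle. The anticommutation gives $\Pi V\Pi=0$. On the rest of the circle $|1-\zeta|\ge1$. Therefore

$$|x^*Vx|\le2\|V\|\,|x|\,|(I-\Pi)x|\le2\|V\|\,|x|\,|(I-Y)^mx|\le2\rho^m\|V\|\,|x|\,|\delta_1^mx| .$$

By (11), this is (13). $\square$

A suitable colouring always exists: take the residue classes of $z$ modulo an integer $\rho>r$. For the 13-point stencil one may take $\kappa(z)=1+((z_1+2z_2)\bmod5)$ and $\rho=5$, which gives ten colours.

For fourth order problems we need neither a regular grid nor smooth coefficients. Let $0<h\le1$, and measure lengths in units of the mesh size. Call a real symmetric matrix $A$ a *plate matrix* if there are points $z_i\in\mathbb R^d$, real functions $\psi_i$ and a fixed constant $C_0$ with the following properties.

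1. Every unit cube contains at most $C_0$ of the points $z_i$, counted with multiplicity. Also $|a_{ij}|\le C_0$, $a_{ii}\ge1/C_0$, and $a_{ij}=0$ for $|z_i-z_j|>C_0$.
2. The function $\psi_i$ is supported within distance $C_0$ of $z_i$, and $\|\psi_i\|_{L^2}\le C_0$.
3. For every $x\in\mathbb C^N$ there is $v\in H^2(\mathbb R^d)$, supported in a cube of side $C_0/h$, such that
$$x_i=\int\psi_iv,\qquad\|v\|_{L^2}^2\le C_0|x|^2,\qquad\|\nabla^2v\|^2_{L^2}\le C_0\,x^*Ax .$$

These properties hold for standard conforming elements for the clamped plate on quasi-uniform meshes, with bounded measurable, uniformly elliptic coefficients. There $v$ is the finite element function extended by zero, and $\psi_i$ is an $L^2$ dual basis function on one element.

They also hold for every difference matrix of order four. In that case $v$ is the tensor product quadratic spline with B-spline coefficients $x$, and $\psi_i$ is a dual function on one cell. The second derivatives of $v$ have the second differences of $x$ as coefficients, and $|\delta_j\delta_lx|^2\le E_2(x)$.

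We use the following theorem of Bárány and Grinberg [5]: *for every finite sequence $b_1,b_2,\dots$ in $\mathbb R^d$ there are signs $\sigma_i$ such that $|\sum_{i\le k}\sigma_ib_i|\le2d\max_i|b_i|$ for all $k$.*

**Theorem 4.4.** *Every plate matrix has a signed ordering in which (14) holds with $m=2$. The number of colours and the constants in (14) depend only on $d$ and $C_0$.*

**Proof.** Properties 1–3 and the Friedrichs inequality give $|x|^2\lesssim\|v\|_{L^2}^2\lesssim h^{-4}x^*Ax$. Thus $A$ is positive definite and $\alpha\lesssim h^{-4}$. The graph of $A$ has bounded degree, so $\|T\|\lesssim1$ and there is a colouring $\kappa$ with boundedly many colours. It remains to choose the signs so that (13) holds.

For $\nu\in\mathbb Z^d$, let $K_\nu$ be the half-open unit cube centred at $\nu$. Let $K_\nu^+$ be the concentric cube of side $4C_0+3$. Given $x$ and $v$ as in property 3, let $v_\nu$ and $g_\nu$ be the means of $v$ and $\nabla v$ over $K_\nu$. Put

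$$w_\nu=\|\nabla^2v\|_{L^2(K_\nu^+)},\qquad J_\nu=\operatorname{Im}(\bar v_\nu g_\nu)\in\mathbb R^d,\qquad r_\nu=|g_\nu|^2+w_\nu^2+|v_\nu|w_\nu .$$

We have $\|\nabla v\|_{L^2}^2\lesssim\|v\|_{L^2}\|\nabla^2v\|_{L^2}$ and $x^*Ax\lesssim|x|^2$. Since the cubes $K_\nu^+$ have bounded overlap,

$$\sum_\nu r_\nu\lesssim|x|\,(x^*Ax)^{1/2}.\tag{16}$$

Two applications of Poincaré's inequality give

$$\|v(y)-v_\nu-g_\nu\cdot(y-\nu)\|_{H^1(K_\nu^+)}\lesssim w_\nu .\tag{17}$$

In particular, $v_{\nu+e_1}=v_\nu+O(|g_\nu|+w_\nu)$ and $g_{\nu+e_1}=g_\nu+O(w_\nu)$. Hence

$$|J_{\nu+e_1}-J_\nu|\lesssim r_\nu .\tag{18}$$

Let $z_i\in K_\nu$, and let $j$ be equal or coupled to $i$. Then $\psi_j$ is supported in $K_\nu^+$, and (17) gives

$$x_j=\xi_jv_\nu+f_{j\nu}\cdot g_\nu+O(w_\nu),\qquad\xi_j=\int\psi_j,\quad f_{j\nu}=\int(y-\nu)\psi_j(y)\,dy .$$

The quantities $\xi_j$ and $f_{j\nu}$ are real and bounded. The term $\xi_i\xi_j|v_\nu|^2$ therefore has no imaginary part, and

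$$\operatorname{Im}(\bar x_ix_j)=(\xi_if_{j\nu}-\xi_jf_{i\nu})\cdot J_\nu+O(r_\nu).$$

Define

$$b_i=\sum_{j:\,\kappa(j)<\kappa(i)}a_{ij}(\xi_if_{j\nu}-\xi_jf_{i\nu})\in\mathbb R^d .$$

These vectors are bounded and do not depend on $x$. By (15),

$$x^*Vx=\sum_\nu\Big(\sum_{z_i\in K_\nu}\sigma_ib_i\Big)\cdot J_\nu+O\Big(\sum_\nu r_\nu\Big).\tag{19}$$

In each row of cubes parallel to $e_1$, list the unknowns by increasing $\nu_1$ and choose their signs by the Bárány–Grinberg theorem. Let $B_\nu$ be the sum of $\sigma_ib_i$ over $K_\nu$ and the cubes preceding it in its row. Then $|B_\nu|\lesssim1$. Only finitely many $J_\nu$ are nonzero, so the main term of (19) equals

$$\sum_\nu(B_\nu-B_{\nu-e_1})\cdot J_\nu=\sum_\nu B_\nu\cdot(J_\nu-J_{\nu+e_1}).$$

Now (18) and (16) give (13). $\square$

The next theorem shows that the natural ordering does not give this rate.

**Theorem 4.5.** *For the 13-point clamped plate matrix in the natural row-wise ordering, $\sup_{\omega\in\mathbb R}R(\mathscr L_\omega)\asymp h^3$.*

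**Proof.** The proof of Theorem 4.1 gives $\gamma\le\beta\lesssim h^{-2}$. Lemma 4.1 with $\varepsilon=h$ then gives the lower bound.

For the upper bound we may assume $0<\omega<2$, since $S(\mathscr L_\omega)\ge|\omega-1|$. Put

$$\varepsilon=\frac1\omega-\frac12,\qquad H=A^{-1/2}DA^{-1/2},\qquad K=A^{-1/2}VA^{-1/2},\qquad Z=\varepsilon H+\mathrm iK .$$

Then $\mathscr L_\omega$ is similar to $I-(Z+\frac12I)^{-1}$. It suffices to show that $S(Z)\gtrsim h^{-3}$.

Let $s_j$ denote singular values in decreasing order. We use the standard inequalities for singular values of sums and products, and Weyl's inequality $\sum|\zeta_j|^s\le\sum s_j^s$, $s>0$, for the eigenvalues $\zeta_j$ [12].

Since $A\ge\Delta^2$, the $j$th smallest eigenvalue of $A$ is at least $c(jh^2)^2$. Thus $s_j(H)\lesssim h^{-4}j^{-2}$. Monotonicity of the matrix square root gives $|Vx|^2\lesssim x^*\Delta x\le x^*A^{1/2}x$, so $VA^{-1/4}$ is bounded. Writing $K=A^{-1/2}(VA^{-1/4})A^{-1/4}$, we find $s_j(K)\lesssim h^{-3}j^{-3/2}$. With $\Lambda=\varepsilon h^{-4}+h^{-3}$ we get $s_j(Z)\lesssim\Lambda j^{-3/2}$. The eigenvalues of $Z$ therefore satisfy

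$$\sum_j|\zeta_j|^{3/4}\lesssim\Lambda^{3/4}.\tag{20}$$

Next take $x(z)=\varphi(hz)e^{\mathrm ihz_2}$, where $z_2$ numbers the rows. The stencil coefficients satisfy $\sum_{k_2>0}k_2a_k=(2-8+2)+2=-2$. The first equality in (15) gives $x^*Vx=(2+o(1))h|x|^2$, whereas $x^*Ax\lesssim h^4|x|^2$. Hence $\|K\|\gtrsim h^{-3}$. Since $\|H\|=\alpha$, we obtain

$$\sum_j|\zeta_j|\ge\varepsilon\operatorname{tr}H\gtrsim\varepsilon h^{-4},$$

$$\sum_j|\zeta_j|^2\ge-\operatorname{Re}\operatorname{tr}Z^2=\operatorname{tr}K^2-\varepsilon^2\operatorname{tr}H^2\ge ch^{-6}-C\varepsilon^2h^{-8}.$$

Fix a sufficiently small $c_0>0$. If $\varepsilon\le c_0h$, then $\sum|\zeta_j|^2\gtrsim\Lambda^2$. Otherwise $\sum|\zeta_j|\gtrsim\Lambda$. In either case (20) forces $\max_j|\zeta_j|\gtrsim\Lambda\ge h^{-3}$. $\square$

## 5. Comparisons

We first compare the methods in a common ordering. One PSD iteration corresponds to two SOR sweeps.

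**Corollary 5.1.** *Let $A$ and $\theta$ be as in Theorem 3.1. For all real $\tau,\omega$,*

$$1-S(\mathscr D_{\tau,\omega})\le8\theta\,\big(1-S(\mathscr L_{\omega_0})^2\big).$$

*The same holds with $S(\mathscr L_{\omega_0})^2$ replaced by the spectral radius of SSOR at $\omega_0$.*

**Proof.** Put $y=\sqrt{\alpha\beta}$. By (2) and (8), the left side is at most $8\theta/(y+4\theta)$. Lemma 4.1 and $\gamma\le\beta$ give $1-S(\mathscr L_{\omega_0})^2\ge1/(y+\frac12)$. The spectral radius of SSOR at $\omega_0$ is $1-2\varepsilon_0/\max Q_{\varepsilon_0}$, and (9) gives the same bound for it. $\square$

Thus, for slowly convergent problems, the advantage of PSD over SOR is at most a constant factor for Stieltjes matrices and at most logarithmic in general. Table 1 collects the results for difference matrices, where no logarithm appears.

**Table 1.** Rates of convergence with optimum real parameters.

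| Difference matrix | Ordering | PSD | SOR |
|---|---|---|---|
| Order 2 | any | $\lesssim h$ | $\gtrsim h$ |
| 5-point | best with $p$ colours, $2\le p\le n/8$ | $\asymp p^{1/2}h^2$ | $\gtrsim h$ |
| 13-point | natural | $\asymp h^3$ | $\asymp h^3$ |
| Order 4, including 13-point | best for each method | $\lesssim h^3$ | $\gtrsim h^2$ |
| Order $2m$, constant stencil | best for each method | $\asymp h^{2m-1}$ | $\gtrsim h^m$ |

## 6. Remarks and conclusions

For positive definite systems our conclusions are as follows.

(i) The two-cyclic optimum of [14] bounds the PSD method for every matrix. The classical parameter $\omega_0$ gives a condition number of at most twice the optimum plus one half.

(ii) For the difference matrices of Section 4, no ordering lets PSD gain more than one power of $h$.

(iii) Young's square root rate for point SOR extends to plate matrices and to constant stencils of every order, once the unknowns are suitably ordered.

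Since extrapolated SOR contains SOR, the conjecture of [14] does not hold as a statement about powers of $h$. Our results do not exclude an advantage of PSD by a constant factor for the 9-point stencil.

The comparisons concern the stationary methods. Chebyshev acceleration replaces $P$ by $\sqrt P$ in (2). For a constant stencil in the natural ordering it therefore gives PSD a rate of order $h^{m-1/2}$. By Theorem 4.1, no ordering improves this order for acceleration based on the spectral interval. Theorem 2.1 does not extend to general incomplete factorizations, as the exact factorization of a tridiagonal matrix shows.

We have not shown that $h^m$ is the best SOR rate over all orderings. Nor have we treated rough coefficients for $m\ge3$, where higher moments of the signs in (15) would have to be balanced.
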